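# Safe Tracking with Order-Optimal Mean Deviation for Multi-Robot Systems with Unknown Acceleration Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor, how far collision avoidance must push a heterogeneous team off its nominal motion in the worst case. We consider $N$ double integrators in free space $\mathbb R^d$, $d\ge2$, with safety distance $D$, private acceleration limits and no speed limits. Nominal trajectories are revealed online. They may conflict arbitrarily, provided that they start well separated and leave a fixed fraction of each limit unused. We construct a randomized filter in which each robot measures, without delay, the relative position, velocity and acceleration of every other robot. The robots never communicate and use no bound on each other's limits. The filter always has an admissible input and is collision free with probability one. At every time, each robot's expected distance from its nominal position is $O(N^{1/(d-1)}D)$, with a constant independent of the limits. Conversely, for every choice of limits there is a high-speed nominal motion on which even a centralized planner that knows the future incurs a deviation of this order.

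## I. INTRODUCTION

A multi-robot controller is usually designed for a task, and collision avoidance is left to a filter placed underneath it. This division of labor works only if the filtered motion still resembles the designed one. A filter that stops every robot forever is safe, so a useful guarantee must also say how much of the design survives.

Wang, Ames and Egerstedt [1] extended the safety barrier certificates of [2] to teams of agile and cumbersome robots. Each robot changes its nominal input as little as possible, subject to pairwise braking constraints. When a neighbor's acceleration limit is unknown, the robot starts from a known lower bound and raises it using measured accelerations. Their paper ends with two difficulties: the optimization can be infeasible, and the team can deadlock.

Later work has mostly addressed feasibility. Pairwise braking constraints can all hold in states where a collision is unavoidable [7], and capability-aware allocation reduces infeasibility without removing it [5]. Backup maneuvers restore feasibility [3], [4], [6]. In [8] this is done without communication, using commonly known safe-set generators. In [9], [10] robots replan asynchronously against communicated trajectories. To our knowledge, none of these methods bounds the deviation from arbitrary conflicting nominal trajectories uniformly in time. Chernous'ko [15] does keep a single evader near a prescribed line. That result is for first-order dynamics and slower pursuers, and its guaranteed separation decays rapidly with their number.

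Heterogeneity makes such a bound harder to obtain. In the experiment of [1], the small robots make progress toward their goals only when the large one has nearly arrived. If agile robots must wait in this way, their deviation grows with the ratio of the limits. In the plane they may even be enclosed by robots that take arbitrarily long to move aside.

We show that waiting of this kind can be avoided. Assume that the team starts well separated in free space, that there are no speed limits, and that nominal accelerations use at most a fraction $1-\epsilon$ of each limit. Assume also that robots sense all others without delay. We obtain three results.

First, we give a filter that is always feasible and almost surely safe, without communication or any prior information about other robots' limits. It leaves the nominal input unchanged when that input is sampled and predicts wide clearances (Theorem III.1).

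Second, the deviation of every robot at every time is $O(N^{1/(d-1)}D)$ in any prescribed moment (Theorem IV.5). This is $O(ND)$ in the plane and $O(\sqrt N D)$ in space. The constant depends only on $d$, $\epsilon$ and the moment, however unequal the limits are. Small measurement errors are tolerated (Corollary IV.6).

Third, this order is optimal in the worst case for every vector of limits, even for a centralized planner that knows the future (Theorem V.1). In this worst-case sense, unknown limits, decentralization and lack of preview together cost only a constant factor.

The safety mechanism combines known ideas. Robots avoid each other's acceleration obstacles [12], [13], which descend from velocity obstacles [11], and they update one at a time while keeping the team conflict free [9], [10], [14]. No estimate of a neighbor's limit is needed, since a robot can always keep the acceleration it is observed to have. Updates are proposed at random and rejected on conflict, as in hard-sphere Monte Carlo [16]. The new part is the proof that suitably chosen random updates rarely block any robot, on any of the team's time scales.

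Section II collects two basic estimates. Section III formulates the problem, defines the filter and proves safety. The deviation bound is the topic of Section IV, and its optimality is proved in Section V. Section VI discusses limitations and future work.

## II. Background: Acceleration Obstacles and Random Updates

For robots with positions $p_i$, velocities $v_i$ and accelerations $u_i$, write $\Delta p_{ij}=p_i-p_j$ and $\Delta v_{ij}=v_i-v_j$. The *forecast* of the pair $(i,j)$ at time $s$ is

$$z_{ij}(t)=\Delta p_{ij}(s)+\Delta v_{ij}(s)(t-s)+\tfrac12\big(u_i(s)-u_j(s)\big)(t-s)^2 .$$

As a polynomial in $t$, it changes only when one of the two inputs changes. If robot $i$ switches from $u_i$ to $a$ at time $s$, then $\frac12(a-u_i)(t-s)^2$ is added to it. The inputs $a$ that produce a forecast collision form the acceleration obstacle. The first lemma bounds the volume of such sets. Norms are Euclidean.

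**Lemma II.1.** *Let $\pi$ be the uniform distribution on the centered ball of radius $\alpha$ in $\mathbb R^d$. Let $P:\mathbb R\to\mathbb R^d$ and $\varphi:\mathbb R\to\mathbb R$ be polynomials of degree at most two, and let $\Gamma=\{-P(t)/\varphi(t):\varphi(t)>0\}$. Then $\pi\{a:\operatorname{dist}(a,\Gamma)<\ell\alpha\}\le C_d\ell^{d-1}$ for all $\ell>0$. Consequently, for $b,R>0$,*

$$\pi\{a:\ \|P(t)+\varphi(t)a\|<b\text{ for some }t\text{ with }\alpha\varphi(t)\ge R\}\le C_d\,(b/R)^{d-1}. \tag{1}$$

*Proof.* We may assume $\ell\le1$, so only the part of $\Gamma$ in the ball of radius $2\alpha$ matters. Its parameter set, given by $\varphi>0$ and $\|P\|^2\le4\alpha^2\varphi^2$, is a union of boundedly many intervals. Split these into at most $C_d$ intervals on which every coordinate of $P/\varphi$ is monotone. Each resulting arc has length at most $4d\alpha$. The arcs are therefore covered by $C_d/\ell$ balls of radius $\ell\alpha$, and doubling these balls gives the volume bound. For (1), take $\ell=b/R$. ∎

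We also use the standard exponential inequality for marked point processes.

**Lemma II.2.** *Consider a simple marked point process with predictable intensity $\Pi(dt,da)$, absolutely continuous in time. Let $H(t,a)\in[0,B]$ be predictable and let $\kappa>0$. With probability at least $1-e^{-\kappa}$,*

$$\sum_{\text{points }(t,a)}H(t,a)\le2\int H\,d\Pi+B\kappa .$$

*The same holds for an adapted sequence with values in $[0,B]$, with the sum of its conditional means in place of the integral.*

*Proof.* The running value of $\exp\big(\sum H/B-\int(e^{H/B}-1)\,d\Pi\big)$ is a nonnegative supermartingale that starts at one [18]. Use $e^y-1\le2y$ on $[0,1]$ and Markov's inequality. The discrete case is proved in the same way. ∎

## III. Heterogeneous Safety Certificates with Private Limits

### A. Problem Formulation

Consider $N\ge2$ robots in $\mathbb R^d$, $d\ge2$, with dynamics

$$\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad \|u_i\|\le\alpha_i,$$

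where the limits $\alpha_i>0$ are arbitrary.

*Definition 1:* A motion is *safe* if $\|\Delta p_{ij}(t)\|\ge D$ for all $i\ne j$ and all $t\ge0$.

Fix $\epsilon\in(0,1)$. Robot $i$ has a nominal trajectory $(\hat p_i,\hat v_i)$ that starts at its initial state and whose acceleration satisfies

$$\|\hat u_i\|\le(1-\epsilon)\alpha_i. \tag{2}$$

Nominal trajectories may collide. They may also be chosen adversarially in response to the past of the whole team, but they cannot anticipate future random draws.

Robot $i$ knows $N$, $D$, $\epsilon$, its own limit, its own input, and its own actual and nominal motion up to the present. It can measure $\Delta p_{ij}$, $\Delta v_{ij}$ and $u_i-u_j$ for every $j$, without delay. It also has a deterministic, locally finite set $S_i\subset(0,\infty)$ of sampling instants, and these sets are pairwise disjoint.

For a design constant $K\ge1$, put

$$r=KN^{1/(d-1)}D,\qquad T_i=\sqrt{r/\alpha_i}.$$

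The length $r$ is common to the team, while the time $T_i$ is private. All robots start with zero input. Let $\rho_{ij}=\inf_{t\ge0}\|\Delta p_{ij}(0)+t\Delta v_{ij}(0)\|$.

*Definition 2:* The start is *well separated* if

$$\sum_{j\ne i}(r/\rho_{ij})^{d-1}\le N\quad\text{for every }i. \tag{3}$$

For robots at rest, a spacing of $C_dKN^{1/(d(d-1))}D$ suffices, because the $k$-th nearest neighbor is then at a distance of order at least $k^{1/d}$ times the spacing. In the plane this spacing is of order $\sqrt N D$. Some condition on the start is needed, since an agile robot could otherwise begin inside a tight ring of cumbersome ones.

### B. The Decentralized Filter

Set

$$\eta=\frac{\epsilon}{128},\qquad \tau_*=\frac{64}{\epsilon},\qquad J=\frac{12}{\epsilon},\qquad \theta=\frac1{80(J+1)} .$$

Robot $i$ divides time into *periods* $[nT_i,(n+1)T_i)$, $n\ge0$. At the start of period $n\ge1$ it computes

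$$e_n=\frac{p_i(nT_i)-\hat p_i(nT_i)}{r},\qquad w_n=\frac{v_i(nT_i)-\hat v_i((n-1)T_i)}{\alpha_iT_i}.$$

Define a Euclidean norm on pairs of vectors by

$$|(x,y)|^2=\|x\|^2+x^Ty+\|y\|^2=\tfrac12\big(\|x\|^2+\|y\|^2+\|x+y\|^2\big), \tag{4}$$

and let $V_\tau(e,w)=|(e/\tau^2,w/\tau)|$. The *lag* and the *target input* are

$$\tau_n=\min\{\tau\ge\tau_*:V_\tau(e_n,w_n)\le\epsilon/2\},$$

$$a_n^*=\frac{\hat v_i(nT_i)-\hat v_i((n-1)T_i)}{T_i}-\alpha_i\Big(\frac{e_n}{\tau_n^2}+\frac{w_n}{\tau_n}\Big).$$

The lag is an implicit Lyapunov function in the style of Korobov [17].

An input of robot $i$ is *clear* if, with that input, all its forecasts have norm at least $2r$ from the present onward. Period $0$ is *free*. Period $n\ge1$ is free if $\tau_n=\tau_*$ and the input in force at its start is clear. Every other period is a *recovery* period.

**Free period.** At each sampling instant, the robot adopts $\hat u_i$ if it is clear. We call this a *free update*.

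**Recovery period.** The robot starts an independent exponential timer of rate $\log(8/\theta)/(\eta T_i)$. If the timer rings within time $\eta T_i$, say at time $s$, the robot draws a *proposal* $a$ uniformly from

$$\{a:\ \|a-a_n^*\|\le2\eta\alpha_i,\ \ \|a\|\ge\eta\alpha_i\}.$$

Let $z_{ij}$ be the forecasts that would result from switching to $a$. Put

$$\mu_j=\inf_{t\ge s+T_i/2}\|z_{ij}(t)\|,\qquad \nu_j=\|a-u_j\|/\alpha_i .$$

The robot *accepts* the proposal, and switches to $a$, if

$$\|z_{ij}(t)\|\ge D\quad\text{for all }j\ne i\text{ and }t\ge s, \tag{5}$$

$$\sum_{j\ne i}\Big[(r/\mu_j)^{\gamma}+\nu_j^{-\gamma'}\Big]\le\sqrt K\,N, \tag{6}$$

where $\gamma=d-1-\frac1{4(d-1)}$ and $\gamma'=d-\frac12$.

An *update* is a free update or an accepted proposal. Between updates the robot holds its input. A recovery period *succeeds* if a proposal is accepted in it, and *fails* otherwise.

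Test (5) provides safety. Test (6) keeps the robot from committing to a path on which its later proposals would often be blocked. Evaluating the tests requires $O(N)$ minimizations of a quartic in one variable.

**Theorem III.1.** *Assume (2) and (3). The filter always produces inputs with $\|u_i\|\le\alpha_i$, and the motion is safe with probability one. Suppose in addition that each $\hat u_i$ is initially zero and changes only at instants of $S_i$, and that the forecasts of the nominal motion always have norm at least $2r$ from the present onward. Then $u_i=\hat u_i$ for all $i$ and all time.*

*Proof.* By (2) and (4), $\|a_n^*\|\le(1-\epsilon+\epsilon/\sqrt2)\alpha_i$. Every proposal is therefore admissible, as are $\hat u_i$ and the input being held.

By (3), the initial forecasts satisfy $\rho_{ij}\ge KD\ge D$. Updates are locally finite, and almost surely no two occur at the same time. Each update leaves every affected forecast at norm at least $D$ for all future time. Between updates, the relative positions follow the forecasts. This proves safety.

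For the last claim, suppose the team has followed the nominal motion so far. Then $e_n=0$ and $\|w_n\|\le1$, so $\tau_n=\tau_*$. All current and nominal inputs are clear. Hence every period is free and every nominal change is adopted. ∎

## IV. Tracking with Unknown Acceleration Limits

Safety does not prevent a robot from failing in every period. This section shows that failures are rare enough for tracking. Fix a robot $i$ and write $T=T_i$. The letter $C$ denotes constants that depend only on $d$ and $\epsilon$. In particular, **they do not depend on $K$**.

### A. Dynamics of the Lag

**Lemma IV.1.** *We have $\tau_1=\tau_*$ and $\tau_{n+1}\le\tau_n+J$. If period $n$ succeeds, then $\tau_{n+1}\le\max\{\tau_*,\tau_n-1/20\}$. Throughout period $n\ge1$,*

$$\|p_i-\hat p_i\|\le2r\tau_n^2,\qquad \|v_i-\hat v_i\|\le2\tau_n\sqrt{\alpha_ir}. \tag{7}$$

*Proof.* Choose units with $T=\alpha_i=r=1$. Since $\|e_1\|,\|w_1\|\le1$, we have $\tau_1=\tau_*$.

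For $(x,y)=(e/\tau^2,w/\tau)\ne0$, differentiation and (4) give

$$\frac{d\log V_\tau}{d\log\tau}=-\frac32-\frac{\|x\|^2-\|y\|^2}{2|(x,y)|^2}\in\Big[-\frac52,-\frac12\Big]. \tag{8}$$

Now take $\tau=\tau_n$ and $(e,w)=(e_n,w_n)$. Let $\xi$ be the mean input over period $n$ minus $a_n^*$. Integrating the dynamics gives

$$e_{n+1}=e_n+w_n+\chi,\qquad w_{n+1}=w_n-(x+y)+\xi,$$

with $\|\chi\|\le\frac12+\frac32=2$. Always $\|\xi\|\le2$. In a successful period, $\|\xi\|\le4\eta=\epsilon/32$.

Expanding (4) shows that

$$\big|(x,y)+\tau^{-1}(y,-x-y)\big|^2=(1-\tau^{-1}+\tau^{-2})\,|(x,y)|^2 .$$

The factor on the right is at most $(1-\frac1{4\tau})^2$. Therefore

$$V_\tau(e_{n+1},w_{n+1})\le\frac\epsilon2\Big(1-\frac1{4\tau}\Big)+\frac2{\tau^2}+\frac{\|\xi\|}\tau,\qquad\text{where }\frac2\tau\le\frac\epsilon{32}.$$

In a successful period the right side is at most $\frac\epsilon2(1-\frac1{8\tau})$. Since $(1-\frac1{20\tau})^{5/2}\ge1-\frac1{8\tau}$, (8) allows $\tau$ to be lowered by $1/20$.

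In any period the right side is at most $\frac\epsilon2(1+\frac4{\epsilon\tau})$. Since $(1+\frac4{\epsilon\tau})^2\le1+\frac J\tau$, (8) shows that raising $\tau$ by $J$ suffices.

Finally, (4) gives $\|e_n\|\le\tau^2$ and $\|w_n\|\le\tau$. During the period, the position and velocity errors are thus at most $\tau^2+\tau+2$ and $\tau+3$. ∎

### B. The Risk of a Rejection

Let $\pi_k$ be the uniform distribution on the ball of radius $\alpha_k$. We use the filtration of everything that has happened so far, in which a timer is revealed only when it rings. Proposals then have three properties:

- The intensity of proposals of robot $k$ is at most $\Lambda\,\pi_k(da)\,dt/T_k$, where $\Lambda=\eta^{-d-1}\log(8/\theta)\le C$.
- Robot $k$ makes no proposal before time $T_k$.
- Its intensity vanishes for a time $T_k/2$ after each of its proposals.

For $j\ne i$, a *pair state* $\zeta$ consists of a forecast $z$ and the inputs $u_i,u_j$. Write $\zeta[k,s,a]$ for the state after robot $k$ switches to $a$ at time $s$. For $\sigma\le t$, define

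$$f_t(\zeta)=\pi_i\{a:\text{ the forecast of }\zeta[i,t,a]\text{ has norm}<D\text{ at some }t'\ge t\},$$

$$g_{t,\sigma}(\zeta)=\int f_t(\zeta[j,\sigma,a'])\,\pi_j(da'),$$

$$M_t(z)=\inf_{t'\ge t}\max\{\|z(t')\|,\ \alpha_i(t'-t)^2\}.$$

Thus $f_t$ is the fraction of inputs that $j$ blocks at time $t$. The quantity $g_{t,\sigma}$ is the mean of that fraction after a random switch by $j$ at time $\sigma$.

**Lemma IV.2.**

*(a) Both $f_t(\zeta)$ and $g_{t,\sigma}(\zeta)$ are at most $C(D/M_t(z))^{d-1}$.*

*(b) Suppose $\|\ddot z\|\ge\nu\alpha_i$ with $0<\nu\le1$, and $\|z\|\ge\mu\ge D$ on $[s,\infty)$. Then*

$$\int_s^\infty\Big(\frac D{M_t(z)}\Big)^{d-1}\frac{dt}T\le C\Big(\frac D\mu\Big)^{d-1}\sqrt{\frac\mu{\nu r}} .$$

*(c) At any time and in any state of the team, the inputs $a$ that violate (6) have $\pi_i$-measure at most $CK^{-1/2}$.*

*Proof.* (a) Write $M=M_t(z)$. We may assume $M\ge2D$. Suppose that switches by $j$ at $\sigma$ and by $i$ at $t$ produce a forecast collision at $t'\ge t$. Then

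$$\|z(t')\|<D+\alpha_i(t'-t)^2+\alpha_j(t'-\sigma)^2 .$$

By the definition of $M$, one of the last two terms is at least $M/4$. In either case, fix the other robot's new input and apply (1) to the remaining one, with $b=D$ and $R=M/8$. Adding the two cases bounds $g_{t,\sigma}$. The argument for $f_t$ omits the switch by $j$.

(b) The component of $z$ along $\ddot z$ is a scalar quadratic with leading coefficient at least $\nu\alpha_i/2$. Its absolute value is below $b$ on at most two intervals, of total length at most $C\sqrt{b/(\nu\alpha_i)}$. If $M_t<b$, then $t$ lies within $\sqrt{b/\alpha_i}$ of these intervals. Hence $\{t:M_t<b\}$ has measure at most $CT\sqrt{b/(\nu r)}$. Sum over the ranges $2^l\mu\le M_t<2^{l+1}\mu$, $l\ge0$. The series converges because $d-1>1/2$.

(c) By (1) with $R=r/8$, we have $\pi_i\{\mu_j<b\}\le C(b/r)^{d-1}$. Also $\pi_i\{\nu_j<b\}\le b^d$. Since $\gamma<d-1$ and $\gamma'<d$, each summand of (6) has mean at most $C$. Apply Markov's inequality. ∎

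The next lemma is the reason that the limits disappear from the final bound. Half a period after a random switch, a robot's position has spread over a length of order $r$, whatever its limit is. One later switch by each robot of the pair cannot undo this spread.

For $k\in\{i,j\}$ and $t\ge s+T_k/2$, let $\Sigma_k(s,t)$ be the set of $\sigma\in[t-T_j/2,t]$ such that $\sigma\ge s$ if $k=i$, and $\sigma\ge s+T_j/2$ if $k=j$.

**Lemma IV.3.** *For every pair state $\zeta$, every $k\in\{i,j\}$, every $t\ge s+T_k/2$ and every $\sigma\in\Sigma_k(s,t)$,*

$$\int(f_t+g_{t,\sigma})\big(\zeta[k,s,a]\big)\,\pi_k(da)\le C\Big(\frac Dr\Big)^{d-1}\Big(\frac{T_k}{t-s}\Big)^2 .$$

*Proof.* By Fubini's theorem, we may fix the inputs chosen at $t$ and at $\sigma$. The final forecast is then $\pm(P(t')+\varphi(t')a)$, where $P$ and $\varphi$ have degree at most two and do not depend on $a$.

If robot $k$ does not switch again, then $\varphi(t')=\frac12(t'-s)^2$. If it switches again at $s'$, then

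$$\varphi(t')=\tfrac12\big[(t'-s)^2-(t'-s')^2\big]\ge\tfrac12(s'-s)^2\qquad(t'\ge s').$$

For $k=i$ we have $s'=t$. For $k=j$ we have $s'=\sigma$ and $\sigma-s\ge T_j/2\ge t-\sigma$.

In all cases, $\varphi(t')\ge(t-s)^2/8$ for $t'\ge t$. Apply (1) with $b=D$ and $R=r(t-s)^2/(8T_k^2)$, and use $d-1\ge1$ and $(t-s)/T_k\ge1/2$. ∎

### C. Counting Failed Periods

We count failures in two settings. Each specifies a predictable set $A$ of times and deterministic weights $\omega_n\in[0,1]$.

**Setting I.** The set $A$ consists of the times $t$ for which the last update of robot $i$ before $t$ was an accepted proposal. The weights equal $1$ on a finite set of periods and $0$ elsewhere.

**Setting II.** Fix integers $n_1\ge0$ and $L\ge1$, and put $h=K^{1/4}$. If period $n_1$ is not free, $A$ is empty. Otherwise $A$ consists of the times $t>n_1T$ such that robot $i$ accepts no proposal in $(n_1T,t)$. The weights are $\omega_{n_1+l}=h/(h+l)$ for $1\le l\le L$, and $0$ elsewhere.

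Let $\Omega=\sum_n\omega_n$. Let $F_n$ be the indicator that period $n$ fails and that its interior lies in $A$.

**Lemma IV.4.** *Assume (2) and (3). There are $K_0$ and $C_0$, depending only on $d$ and $\epsilon$, with the following property. In either setting, for $K\ge K_0$ and $\kappa>0$, with probability at least $1-4e^{-\kappa}$,*

$$\sum_n\omega_nF_n\le\tfrac12\theta\Omega+C_0\kappa .$$

*Proof.* The idea is to charge each rejection to an earlier proposal that is old enough for Lemma IV.3 to apply. This requires going back at most two proposals.

Let $\omega(t)=\omega_n$ during period $n$, so that $\int\omega\,dt/T=\Omega$. Let $\zeta_j(t)$ be the state of the pair $(i,j)$ just before time $t$. Put

$$\beta_j=\big(D/\min\{r,\rho_{ij}\}\big)^{d-1}.$$

By (3), $\sum_j\beta_j\le2K^{1-d}$.

*Step 1: the origin of a pair state.* Call a proposal *counted* if it is accepted and is made by some $j\ne i$ at a time in $A$. In Setting I, the accepted proposals of $i$ are counted as well. Call $\zeta_j(t)$ *tame* if its forecast has norm at least $\min\{r,\rho_{ij}\}$ on $[t,\infty)$. By Lemma IV.2(a), a tame state has $f$ and $g$ at most $C\beta_j$ from time $t$ onward.

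For $t\in A$, the state $\zeta_j(t)$ is tame or was created by a counted proposal. Indeed, initial states and states created by free updates are tame. In Setting II, so is any state unchanged since $n_1T$. In the remaining cases, the last update of the pair was an accepted proposal. If $j$ made it, its time lies in $A$. If $i$ made it, we are in Setting I.

In Setting II, when $T_j\ge2T$, define $\omega^j(t)=\omega(t)\mathbf 1\{t\ge n_1T+T_j/2\}$. In all other cases let $\omega^j=\omega$. We claim that

$$f_t(\zeta_j(t))\le C\beta_j\quad\text{whenever }t\in A\text{ and }\omega^j(t)\ne\omega(t). \tag{9}$$

If $n_1=0$, robot $j$ has not yet made a proposal, so the state is tame. If $n_1\ge1$, let $t_*$ be the later of $n_1T$ and the last update of $i$ before $t$. The input of $i$ was clear at $t_*$ and has not changed since. For $t'\in[t,t+T]$ we have $t'-t_*\le T_j$. So the updates of $j$ since $t_*$ have moved the forecast at $t'$ by at most $\alpha_j(t'-t_*)^2\le r$. Hence $M_t\ge r$, and Lemma IV.2(a) gives (9).

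*Step 2: charges.* Suppose a counted proposal of robot $k\in\{i,j\}$ at time $s$ creates the state $\zeta$ for the pair $(i,j)$. Define

$$X^j=\int_{s+T_k/2}^\infty\omega^j(t)\Big(f_t(\zeta)+\int_{\Sigma_k(s,t)}g_{t,\sigma}(\zeta)\frac{d\sigma}{T_j}\Big)\frac{dt}T .$$

A proposal of $j\ne i$ has charge $X=X^j$. A proposal of $i$ has charge $X=\sum_jX^j$.

A counted proposal of $j\neq i$ also has a second charge

$$Y=\int\omega^j(t)f_t(\zeta)\frac{dt}T .$$

This integral runs over those $t\in[s,s+T_j/2]$ that come at least $T/2$ after every proposal of $i$ made before $s$. All other charges are zero. Charges are predictable functions of the time and value of a proposal.

*Step 3: every charge is at most $C$.* Consider first a proposal of $i$. The exponents satisfy

$$\frac{d-3/2}{\gamma}+\frac1{2\gamma'}=1 .$$

By (5), $\mu_j\ge D$. Parts (a) and (b) of Lemma IV.2, followed by Young's inequality, give

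$$X^j\le C\Big(\frac Dr\Big)^{d-1}\Big(\frac r{\mu_j}\Big)^{d-3/2}\min\{1,\nu_j\}^{-1/2}\le C\Big(\frac Dr\Big)^{d-1}\Big[\Big(\frac r{\mu_j}\Big)^\gamma+\nu_j^{-\gamma'}+1\Big].$$

Summing over $j$ and using (6), we obtain $X\le CK^{3/2-d}\le C$.

Now consider a proposal of $j\ne i$. It passed robot $j$'s tests, so $\|z\|\ge D$ from time $s$ onward. Since $\gamma'>d-1$, it also satisfies $\|\ddot z\|\ge\nu_0\alpha_j$, where

$$\nu_0=(\sqrt KN)^{-1/(d-1)},\qquad \sqrt{D/(\nu_0r)}\le K^{-1/4}.$$

In Setting I, $\|u_i\|\ge\eta\alpha_i$ because $s\in A$. Thus

$$\|\ddot z\|\ge\max\{\nu_0\alpha_j,\ \eta\alpha_i-\alpha_j\}\ge\eta\nu_0\alpha_i/2 .$$

Lemma IV.2 with $\mu=D$ gives $X,Y\le C$.

In Setting II, use $\alpha_j=\alpha_i(T/T_j)^2$. The same lemma gives

$$X,Y\le CK^{-1/4}\max\{1,T_j/T\}\,\sup\omega^j .$$

If $T_j<2T$, this is at most $C$. Otherwise $\omega^j$ is nonzero in period $n_1+l$ only if $l+1>T_j/(2T)$. Then $\sup\omega^j\le2hT/T_j$, and the bound is at most $ChK^{-1/4}=C$.

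*Step 4: the total of the charges $X$.* By Lemma IV.3, the integral of $X$ against the proposal intensity is at most

$$C\sum_{j\ne i}\sum_{k\in\{i,j\}}\int\omega(t)\int_{-\infty}^{t-T_k/2}\Big(\frac Dr\Big)^{d-1}\Big(\frac{T_k}{t-s}\Big)^2\frac{ds}{T_k}\,\frac{dt}T\le CK^{1-d}\Omega .$$

Here we used $\int_{-\infty}^{t-T_k/2}T_k(t-s)^{-2}ds=2$, which does not depend on $T_k$. By Lemma II.2, except with probability $e^{-\kappa}$,

$$\sum X\le CK^{1-d}\Omega+C\kappa. \tag{10}$$

*Step 5: the total of the charges $Y$.* The integral of $Y$ against the proposal intensity is at most

$$\Lambda\sum_{j\ne i}\iint\omega^j(t)\,g_{t,\sigma}(\zeta_j(\sigma))\,\frac{dt}T\,\frac{d\sigma}{T_j}.$$

Here $\sigma\in A$ comes at least $T_j/2$ after every earlier proposal of $j$. The time $t\in[\sigma,\sigma+T_j/2]$ comes at least $T/2$ after every proposal of $i$ made before $\sigma$.

Tame states contribute at most $C\Omega\sum_j\beta_j$. Otherwise, by Step 1, $\zeta_j(\sigma)$ was created by a counted proposal of some $k\in\{i,j\}$ at a time $s$. The restrictions just stated give $t\ge s+T_k/2$ and $\sigma\in\Sigma_k(s,t)$. This part of the integral is therefore included in the charge $X$ of that proposal. By Lemma II.2, except with probability $e^{-\kappa}$,

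$$\sum Y\le CK^{1-d}\Omega+C\sum X+C\kappa. \tag{11}$$

*Step 6: failures.* A period fails because its timer does not ring in time or because its proposal is rejected. The first event has conditional probability $\theta/8$. By Lemma II.2, the total weight of such periods is at most $\theta\Omega/4+\kappa$, except with probability $e^{-\kappa}$.

Let $A^\circ$ be the set of times in $A$ that come at least $T/2$ after every earlier proposal of $i$. Apply Lemmas II.2 and IV.2(c). Except with probability $e^{-\kappa}$, the total weight of rejected proposals of $i$ at times in $A$ is at most

$$CK^{-1/2}\Omega+C\sum_{j\ne i}\int_{A^\circ}\omega(t)f_t(\zeta_j(t))\frac{dt}T+\kappa .$$

Tame states and the times covered by (9) contribute at most $CK^{1-d}\Omega$ to the middle term. At any other time $t$, we have $\omega(t)=\omega^j(t)$, and $\zeta_j(t)$ was created by a counted proposal of some $k$ at a time $s$. If $t\ge s+T_k/2$, the integrand is included in that proposal's charge $X$. Otherwise $k=j$, because $t\in A^\circ$, and the integrand is included in its charge $Y$.

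Combining this with (10) and (11), we obtain, with probability at least $1-4e^{-\kappa}$,

$$\sum_n\omega_nF_n\le\big(\theta/4+CK^{-1/2}\big)\Omega+C\kappa .$$

Choose $K_0$ so that $CK_0^{-1/2}\le\theta/4$. ∎

### D. The Deviation Bound

**Theorem IV.5.** *For every $d\ge2$, $\epsilon\in(0,1)$ and $q\ge1$, there are constants $K$ and $C'$, depending only on $d$, $\epsilon$ and $q$, with the following property. For every $N\ge2$, all limits $\alpha_1,\dots,\alpha_N>0$, every start satisfying (3), and all nonanticipating nominal trajectories satisfying (2), the filter is almost surely safe. Moreover, for every $i$ and every $t\ge0$,*

$$\mathbb E\,\|p_i(t)-\hat p_i(t)\|^q\le C'\big(N^{1/(d-1)}D\big)^q,$$

$$\mathbb E\,\|v_i(t)-\hat v_i(t)\|^{2q}\le C'\big(\alpha_iN^{1/(d-1)}D\big)^q .$$

*Proof.* Safety is Theorem III.1. Choose $K\ge K_0$ so that $Q=K^{1/4}/(2C_0)\ge2q+3$. From here on, $C'$ may depend on $K$. The bounds are immediate in period $0$. By (7), it suffices to bound $\mathbb E\,\tau_n^{2q}$ uniformly in $n\ge1$.

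Let $Z_{n_1}$ be the number of consecutive failed periods that follow period $n_1$ if that period is free, and let $Z_{n_1}=0$ otherwise. In Setting II, the event $Z_{n_1}\ge L$ implies

$$\sum\omega_nF_n=\Omega,\qquad\text{where}\quad\Omega\ge h\log\Big(1+\frac L{h+1}\Big).$$

Lemma IV.4 with $\kappa=\Omega/(2C_0)$ therefore gives

$$\mathbb P(Z_{n_1}\ge L)\le4\Big(1+\frac L{h+1}\Big)^{-Q}. \tag{12}$$

Fix $n$ and $\lambda\ge1$, and suppose that $\tau_n\ge\tau_*+J+\lambda$. Let $n_0<n$ be the last index with $\tau_{n_0}=\tau_*$, and put $m=n-1-n_0$. The $m$ periods $n-m,\dots,n-1$ are all recovery periods. By Lemma IV.1, the lag is at most $\tau_*+J$ when they begin. Each success among them lowers it by at least $1/20$, and each failure raises it by at most $J$. The number of failures among them is therefore at least

$$\frac{\lambda+m/20}{J+1}\ge4\theta(\lambda+m).$$

For each fixed $m$, one of two events must then occur.

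The first is that at least $2\theta(\lambda+m)$ of these failures lie in the set $A$ of Setting I. By Lemma IV.4, this has probability at most $4e^{-\theta(\lambda+m)/C_0}$.

The second is that at least $L=\lceil2\theta(\lambda+m)\rceil$ of them lie outside that set. Such failures precede every success among the $m$ periods. Let $n_1<n-m$ be the last earlier period that did not fail. It cannot have been a success, so it was free. Consequently

$$Z_{n_1}\ge L+(n-m-1-n_1).$$

Summing (12) over $n_1$ bounds the probability of the second event by $C'(\lambda+m)^{1-Q}$.

Summing over $m$ gives

$$\mathbb P(\tau_n\ge\tau_*+J+\lambda)\le C'\lambda^{2-Q}\le C'\lambda^{-2q-1}.$$

This bounds $\mathbb E\,\tau_n^{2q}$ uniformly in $n$. ∎

By the Borel–Cantelli lemma, almost surely $\|p_i(t)-\hat p_i(t)\|=o(t^\beta)$ for every $\beta>1/q$. So for $q>1$, a robot whose nominal trajectory moves away at a positive speed is almost surely never trapped.

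The proof allows three variations without change.

- A free update may use any admissible clear input chosen from past information, for example one that includes error feedback.
- Any robots may stop updating and hold their inputs forever. The team stays safe, and the bound persists for the others.
- The inputs of robot $i$ may be restricted to a subset of its ball that contains $0$, such as the box used in [1]. It suffices that $\hat u_i$ stay in a convex set whose $\epsilon\alpha_i$-neighborhood lies in that subset.

Exact measurements of the other robots are not needed either.

**Corollary IV.6.** *Suppose robot $i$ measures relative positions, velocities and accelerations with predictable errors of norm at most $D/2$, $D/T_i$ and $D/T_i^2$, respectively. A conservative version of the filter still satisfies Theorem IV.5.*

*Proof.* At time $t$, a measured forecast $\tilde z$ differs from the true one at $t'\ge t$ by at most

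$$b(t')=D\big(1+(t'-t)^2/T_i^2\big).$$

In (5), (6) and the test for clear inputs, let the robot replace $\|z\|$ by $(\|\tilde z\|-b)_+$ and $\|\ddot z\|$ by $(\|\ddot{\tilde z}\|-D/T_i^2)_+$. Every input that it adopts then passes the exact tests.

If $\|z\|\ge3b$ on $[t,\infty)$, both lower bounds are at least one third of the true values. A rejection therefore implies one of the following:

1. Some forecast has norm below $6D$ at a future time.
2. Some forecast has norm below $6D(t'-t)^2/T_i^2$ at some $t'>t$.
3. The exact sum in (6) exceeds $3^{-d}\sqrt KN$.

By Lemma II.1 with $\ell=12D/r$, the second event has $\pi_i$-measure at most $CK^{1-d}$. By the proof of Lemma IV.2(c), the third has measure at most $CK^{-1/2}$. For the first, replace $D$ by $6D$ in the definition of $f_t$. Only the constants in Lemmas IV.2–IV.4 change. ∎

## V. Optimality of the Deviation Bound

We now compare the filter with a planner that controls all robots and knows all limits and all nominal trajectories in advance.

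**Theorem V.1.** *For each $d\ge2$ there is $c_d>0$ with the following property. Let $N\ge2$, $\epsilon\in(0,1)$, $K\ge1$ and $\alpha_1,\dots,\alpha_N>0$ be arbitrary. There are deterministic nominal trajectories, starting at rest and satisfying (2) and (3), such that every almost surely safe motion with $\|u_i\|\le\alpha_i$ has*

$$\sup_{t\ge0}\max_i\mathbb E\,\|p_i(t)-\hat p_i(t)\|\ge c_dN^{1/(d-1)}D .$$

*Proof.* Choose $c_d>0$ so that, for all $N\ge2$,

$$\frac14\sum_{k=1}^N\big(k^{1/(d-1)}-1\big)\ge3c_dN^{1+1/(d-1)} .$$

Put $\Delta=c_dN^{1/(d-1)}D$ and $b=(1-\epsilon)\min_i\alpha_i/N$. Let $\hat p_i(t)$ have first coordinate $\frac12ib(t^2-t_0^2)$ and all other coordinates zero. Then (2) holds, and (3) holds for large $t_0$. All nominal trajectories pass through the origin at time $t_0$.

Write $\delta_i=p_i-\hat p_i$, and suppose that $\mathbb E\|\delta_i(t)\|\le\Delta$ for all $i$ and $t$. Then some safe outcome satisfies

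$$\sum_i\big(\|\delta_i(t_0)\|+\|\delta_i(t_0+1)\|\big)\le2N\Delta. \tag{13}$$

Fix this outcome. Since $\|\ddot\delta_i\|\le2\max_j\alpha_j$, on $[t_0-1,t_0+1]$ we have

$$\|\dot\delta_i\|\le W:=2N\Delta+4\max_j\alpha_j .$$

Let $s=\min\{1,D/(4W)\}$, which does not depend on $t_0$. On $[t_0-s,t_0+s]$, each $\delta_i$ stays within $D/4$ of $\delta_i(t_0)$.

Take $t_0$ so large that $b(2t_0s-s^2)/2>2N\Delta+D$. For $i>j$, the first coordinate of $p_i-p_j$ is then negative at $t_0-s$ and positive at $t_0+s$. When it vanishes, the remaining coordinates must keep the two robots at least $D$ apart.

Let $y_i\in\mathbb R^{d-1}$ consist of the last $d-1$ coordinates of $\delta_i(t_0)$. The preceding argument shows that the points $y_i$ are pairwise at least $D/2$ apart. By a volume comparison, the $k$-th smallest of their norms is at least $\frac D4(k^{1/(d-1)}-1)$. Hence $\sum_i\|y_i\|\ge3N\Delta$, which contradicts (13). ∎

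## VI. Conclusion and Future Work

For acceleration-limited robots in free space, with a well-separated start and a fixed actuation reserve, the optimal worst-case mean deviation caused by collision avoidance is $\Theta(N^{1/(d-1)}D)$. This holds for every vector of acceleration limits. The order is attained by a filter that is always feasible and almost surely safe, and in which no robot communicates or knows any bound on another's limit.

The result has several limitations. It controls moments at each time rather than the supremum along a trajectory, and it does not assert exact arrival at a goal. The constants are large and have not been optimized, and no simulations or experiments are reported. The filter senses the whole team without delay and does not enforce speed limits. The lower bound uses high nominal speeds, so a smaller deviation may be possible for slow teams.

Two questions seem most important. One is whether a deterministic filter can achieve the same order on every trajectory. The other is whether, under speed limits and a finite sensing range, $N$ can be replaced by the number of nearby robots.
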